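# Conditions for pure equilibria in decentralized epidemic management beyond weak interconnection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Lindamulage De Silva, Lasaulce and Morărescu, in which the regions of a networked SIR model choose constant social-distancing levels. We show by a counterexample that their sufficient condition for quasi-convex costs and for a pure Nash equilibrium is invalid. Assuming that every region has some internal transmission, we replace it by an explicit criterion which allows strong interconnections and growing epidemics. For a fixed strongly connected network and a small initial infection, we then determine how long the costs remain quasi-convex for all weights. At or below the epidemic threshold, they do so on every horizon. Above it, they do so until the first regional peak of incidence and, asymptotically, no longer, provided that the incidence has no earlier stationary point. Finally, for initial infections of any size and long horizons, we prove that the original condition becomes correct when its constant 1/2 is replaced by any number above 0.626…, and that this value is optimal.

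## I. Introduction

During the Covid-19 pandemic, distancing rules were often decided by regions that kept infecting one another. In [1], this situation is modeled as a one-shot game over a networked Susceptible-Infected-Recovered (SIR) system. The cost of decentralization is evaluated at a pure Nash equilibrium (NE), so the evaluation requires that one exists. The main result of [1] asserts this in a regime of weak interconnection, where the epidemic cannot grow even under the mildest policy.

To our knowledge, later work has not revisited this assertion. In [2], existence and uniqueness are obtained for a different game, whose health losses are reproduction numbers instead of numbers of infections. In [3], the players are infinitesimal individuals, who do not affect the epidemic. Convexity has also been studied for the effective reproduction number [4], for steady states of networked SIS models [5], and for a scalar final-size curve [6]. These results do not cover the quantity needed here, which is the number of infections in a region up to a finite time, as a function of that region's action.

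The contributions of this paper are the following.

- We construct games that satisfy all the hypotheses of [1, Theorem 1] and have no pure NE (Proposition 1).
- We prove an explicit sufficient condition for convexity, and hence for a pure NE. It requires neither a subcritical epidemic nor a diagonally dominant transmission matrix (Theorem 1 and Corollary 1).
- For strongly connected networks and small initial infections, we prove convexity on all horizons at or below the epidemic threshold. Above the threshold, we locate the horizon at which convexity is lost, barring a degenerate case (Theorem 2).
- For long horizons, we find the optimal constant in the condition of [1] (Theorem 3).

Two classical devices enter the proof of Theorem 2. One is the limiting epidemic curve for a vanishing initial infection, due to Diekmann [7]; see also [8]. The other is the quadratic approximation of Kermack and McKendrick near the threshold [9]. We prove the versions that we need.

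Sec. II recalls the model, and Sec. III states the results. Sec. IV applies them to two Covid-19-type scenarios. The proofs are in the Appendix.

## II. Problem statement

### A. Epidemic Model

Each region $k\in\mathcal K=\{1,\dots,K\}$ selects a constant action $u_k\in\mathcal U_k=[U_k^{\min},U_k^{\max}]$, where $0\le U_k^{\min}<U_k^{\max}<1$. Let $\mathcal U=\prod_k\mathcal U_k$ and $u_{\min}=(U_k^{\min})_k$. We write $v_k=1-u_k$ and $\bar v_k=1-U_k^{\min}$. The susceptible and infected fractions obey

$$
\dot s_k=-v_ks_k\sum_{\ell}\beta_{k\ell}i_\ell,\qquad \frac{\mathrm d i_k}{\mathrm dt}=-\dot s_k-\gamma_ki_k. \tag{1}
$$

**Throughout, $\beta_{k\ell}\ge0$, $\beta_{kk}>0$, $\gamma_k>0$, $s_k^0>0$, and the initial infection $i^0\ge0$ is nonzero.** Vector inequalities are componentwise.

Put $B=(\beta_{k\ell})$, $\Gamma=\operatorname{diag}(\gamma_k)$ and $\rho_{k\ell}=\beta_{k\ell}/\gamma_\ell$, and define

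$$
A_v=\operatorname{diag}(v_ks_k^0)B-\Gamma,\qquad A=A_{\bar v}.
$$

The largest real part $r$ of an eigenvalue of $A$ is the initial growth rate under the mildest policy. The epidemic threshold is $r=0$.

The cumulative infections and the cumulative hazard of Region $k$ are

$$
z_k(t,u)=s_k^0-s_k(t,u),\qquad y_k(t,u)=\ln\frac{s_k^0}{s_k(t,u)}.
$$

### B. Game Model

Given a horizon $T>0$ and weights $a_k,b_k,c_k\ge0$, Region $k$ minimizes

$$
J_k(u)=a_ku_k+b_ku_k^2+c_kz_k(T,u). \tag{2}
$$

A pure NE is a profile at which no region can lower its cost by changing only its own action.

In [1], the game is said to be in the Weak Interconnection Regime (**WIR**) when every $J_k$ is quasi-convex in $u_k$. The definition also asks for some finite bound on the cross rates, which always exists.

## III. Nash equilibrium analysis

We call Region $k$ *convex at horizon $T$* if $\partial^2z_k(T,u)/\partial u_k^2\ge0$ on $\mathcal U$. The next lemma shows that this is the property to study when the weights are unrestricted.

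**Lemma 1.** *The cost $J_k$ is quasi-convex in $u_k$ for all weights if and only if Region $k$ is convex at horizon $T$. If every region with $c_k>0$ is convex, then the game is in the WIR and has a pure NE.*

**Proof:** See Appendix A. ∎

Our conditions involve the following quantities:

$$
\bar y_k(t)=y_k(t,u_{\min}),\qquad G_k(t)=\bar v_k\rho_{kk}s_k(t,u_{\min}),\qquad \bar\lambda_k(t)=\bar v_k\max_{\tau\le t,\ u\in\mathcal U}(Bi(\tau,u))_k .
$$

### A. Non-existence

Assumption 1 of [1] amounts to

$$
\det B\ne0\quad\text{and}\quad \bar v_ks_k^0\sum_\ell\rho_{k\ell}\le1\ \text{ for all }k. \tag{3}
$$

It gives $Aw\le0$ for $w=(1/\gamma_k)_k$, and so $r\le0$. Theorem 1 of [1] states that the game is in the WIR if (3) holds and $G_k(T)\ge1/2$ for every region whose cost is not monotone.

**Proposition 1.** *For every $\kappa<1$ there is a three-region game, with arbitrarily small cross rates, that satisfies (3) and $G_k(T)\ge\kappa$ for all $k$, and has no pure NE.*

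**Proof:** See Appendix B. ∎

Thus that theorem is false as stated, and no constant below 1 repairs it on all horizons. Its proof differentiates a relation between $u$, $s(T,u)$ and $i(T,u)$ once with $i$ frozen and once with $s$ frozen, although both depend on $u$.

### B. Existence

The first result applies to any network and any sign of $r$.

**Theorem 1.** *Let $k\in\mathcal K$ and $T>0$. Suppose that a continuous function $\varphi:[0,T]\to(0,1)^K$ satisfies $\varphi_k>\bar y_k$ and, for all $t\le T$ and $\ell\in\mathcal K$,*

$$
\varphi_\ell(t)\ge\bar v_\ell\sum_m\beta_{\ell m}s_m^0\int_0^te^{-\gamma_m(t-\tau)}\frac{\varphi_m(\tau)}{1-\varphi_m(\tau)}\,\mathrm d\tau, \tag{4}
$$

$$
G_k(t)\ge\frac{\bar y_k(t)}{2\varphi_k(t)-\bar y_k(t)}+\frac{\bar\lambda_k(t)/\gamma_k}{\varphi_k(t)-\bar y_k(t)}. \tag{5}
$$

*Then $\partial^2z_\ell(t,u)/\partial u_k^2\ge0$ for all $\ell$, $t\le T$ and $u\in\mathcal U$. If such a function exists for each $k$ with $c_k>0$, the game is in the WIR and has a pure NE.*

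**Proof:** See Appendix C. ∎

*Remark.* The criterion is sharp as $T\to0$. If $(Bi^0)_k<\beta_{kk}s_k^0$, a constant $\varphi$ close to 1 works for small $T$. If the reverse strict inequality holds, Region $k$ is not convex for small $T$. Indeed, expansion (10) below gives

$$
\frac{\partial^2z_k}{\partial u_k^2}=s_k^0(Bi^0)_k\big[\beta_{kk}s_k^0-(Bi^0)_k\big]T^2+O(T^3).
$$

A particular choice of $\varphi$ yields a condition on the data alone. Let $\bar\gamma=\max_\ell\gamma_\ell$ and $\sigma^+=\max(\sigma,0)$.

**Corollary 1.** *Let $w>0$ and $\sigma\ne0$ satisfy $Aw\le\sigma w$, with $w$ scaled so that $\max_\ell\bar v_\ell(Bw)_\ell=1$. Put $\iota=\max_\ell i_\ell^0/w_\ell$. Then Region $k$ is convex at horizon $T$ if*

$$
\Big(1+\frac{\gamma_k+2|\sigma|}{\bar v_k\beta_{kk}s_k^0}\Big)\,\iota\,e^{\sigma^+T}\le\frac{\sigma^2}{e\,(\bar\gamma+\sigma^+)}. \tag{6}
$$

**Proof:** See Appendix D. ∎

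For $\sigma<0$, this condition does not involve the horizon.

### C. Sharp thresholds

Our main result concerns small initial infections. When $B$ is irreducible, let $w,l>0$ be right and left eigenvectors of $A$ for the eigenvalue $r$, with $l^\top w=1$.

**Theorem 2.** *Fix an irreducible $B$, together with $\Gamma$, $s^0$ and $\mathcal U$.*

*(i) If $r\le0$, there is $\eta>0$ such that, whenever $|i^0|\le\eta$, every region is convex at every horizon. The game then has a pure NE for all $T$ and all weights.*

*(ii) If $r>0$, put $t_0=r^{-1}\ln(1/l^\top i^0)$. The limit $Z_k(\tau)=\lim_{i^0\to0}z_k(t_0+\tau,u_{\min})$ exists and is smooth on $\mathbb R$. Its second derivative is positive near $-\infty$ and has a first zero $\tau_k$. For each fixed $\tau$ and all sufficiently small $|i^0|$:*

- *(a) if $\tau<\tau_k$, Region $k$ is convex at every horizon $T\le t_0+\tau$;*
- *(b) if $\ddot Z_k$ is negative somewhere in $(-\infty,\tau]$, Region $k$ is not convex at $T=t_0+\tau$.*

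*In particular, if $\tau<\min_k\tau_k$ and $|i^0|$ is small, a pure NE exists for all $T\le t_0+\tau$ and all weights.*

**Proof:** See Appendix E. ∎

The function $\dot Z_k$ is the limiting incidence in Region $k$. When its first stationary point is a peak, (a) and (b) show that convexity is first lost at $T=t_0+\tau_k+o(1)$. No bound on the cross rates and no lower bound on $G_k$ is imposed.

The last result allows initial infections of any size. For $0<G<1$, define

$$
H(G)=G\Big(2-\frac{\ln(1/G)}{1-G}\Big),
$$

and set $H(1)=1$. Let $\kappa^*=0.626\ldots$ be the unique root in $(0,1)$ of $\ln(1/\kappa)=2\kappa(1-\kappa)$.

**Theorem 3.** *(i) Suppose that $Aw\le0$ for some $w>0$, as is the case under (3). If*

$$
\bar y_k(\infty)<H(G_k(\infty)), \tag{7}
$$

*then Region $k$ is convex for all sufficiently large $T$. Condition (7) holds whenever $G_k(\infty)>\kappa^*$.*

*(ii) For every $\kappa<\kappa^*$ there are data satisfying (3) and $G_k(\infty)\ge\kappa$ for all $k$, such that no region is convex when $T$ is large.*

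**Proof:** See Appendix F. ∎

Since $H(1/2)=1-\ln2$, the constant $1/2$ of [1] remains valid on long horizons for regions in which at most 26% of the initial susceptibles are ever infected.

## IV. Numerical illustration

*A growing epidemic.* Take any number of regions with a common $s^0$, $\gamma_k=0.15$ per day and $T=30$ days. Suppose that $\bar v_ks^0\sum_\ell\rho_{k\ell}=1.5$, and that the cross rates account for at most half of each sum. Condition (3) fails. Corollary 1, with constant $w$ and $\sigma=0.075$, gives a pure NE for all weights whenever $\max_ki_k^0/s^0\le10^{-3}$.

*The five-region scenario of [1].* In view of Proposition 1, this scenario needs a new justification. We use interval action sets and measure time in recovery periods, so that $T=4.5$. The data are

$$
s^0=(0.8,0.9,0.9,0.9,0.9),\qquad i^0=(0.2,0.1,0.005,0.002,0.001),
$$

with $G_k(0)=1-d_k$ and $\bar v_ks_k^0\rho_{k\ell}\le d_k/4$ for $\ell\neq k$, where $d=(0.04,0.118,0.1225,0.136,0.19)$. Only Regions 3, 4 and 5 have $c_k>0$.

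We have $\mathrm di_\ell/\mathrm dt\le d_\ell(\frac14\sum_{m\ne\ell}i_m-i_\ell)$. By comparison, on $[0,T]$,

$$
i\le(0.2,\ 0.1,\ 0.005+0.0094t,\ 0.002+0.0104t,\ 0.001+0.0145t-0.0006t^2).
$$

For $k\ge3$ it follows that

$$
\bar\lambda_k\le L(t):=0.0172+0.0141t-0.0005t^2,\qquad \bar y_k\le Y(t):=\int_0^tL,\qquad G_k\ge0.81e^{-Y}.
$$

Let $\psi=0.06e^{0.56t}\le0.746$. Choose $\varphi_\ell/(1-\varphi_\ell)$ equal to $\psi$ for $\ell=k$, and to $0.12\psi$ otherwise. The right side of (4) is then at most $0.8922\psi/1.56$ for $\ell=k$ and $0.1681\psi/1.56$ otherwise, so (4) holds.

Condition (5) follows from

$$
e^Y\Big(\frac{Y}{2\varphi_k-Y}+\frac L{\varphi_k-Y}\Big)\le0.81.
$$

Numerically, this explicit function of $t$ has a maximum of about $0.79$, near $t=3$. Theorem 1 therefore covers the scenario over the whole range of cross rates claimed in [1].

## V. Conclusion

The existence theorem of [1] fails as stated, and the conditions proved here replace it. They extend to strongly coupled regions and to growing epidemics. They are sharp for short horizons, for small initial infections (barring a degenerate stationary point), and in the constant for long horizons. Sharpness refers to quasi-convexity for all weights, since a particular game may have a pure NE without that property. We have not obtained a necessary and sufficient condition for large initial infections on intermediate horizons, and we have not addressed uniqueness.

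## Appendix

We use $v$ as the variable. Primes on state variables denote $\partial/\partial v_k$, and $e_k$ is the $k$-th unit vector.

Let $I(t)=\int_0^ti$. Then $y=\operatorname{diag}(v)BI$ and $z_\ell=s_\ell^0(1-e^{-y_\ell})$, and (1) becomes

$$
\dot I=i^0+z-\Gamma I=i^0+A_vI-N_v(I),\qquad I(0)=0, \tag{8}
$$

where $N_v(I)_\ell=s_\ell^0(e^{-y_\ell}-1+y_\ell)$.

This system is cooperative, and its right side is nondecreasing in $v$. By the comparison principle, $I$, $y$ and $z$ are nondecreasing in $v$. They are also bounded and nondecreasing in $t$. With $\vartheta=v_k/\bar v_k\le1$, we have

$$
y_k(t)\le\vartheta\bar y_k(t),\qquad \dot y_k(t)\le\vartheta\bar\lambda_k(t),\qquad 0\le i(t)\le e^{A_vt}i^0 . \tag{9}
$$

### A. Proof of Lemma 1

If $z_k''\ge0$, then $J_k$ is convex in $u_k$. Otherwise $z_k''<0$ at some interior profile. Take $b_k=0$, $c_k=1$, and $a_k$ equal to the value of $z_k'\ge0$ there. Then $J_k$ has a strict local maximum in $u_k$, so it is not quasi-convex.

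The last assertion follows from the Debreu–Fan–Glicksberg theorem [10]: a game with nonempty compact convex Euclidean action sets and continuous costs, each quasi-convex in the player's own action, has a pure NE.

### B. Proof of Proposition 1

Put $\lambda=Bi^0$. Taylor expansion of (1) gives

$$
\frac{z_k}{s_k^0}=v_k\lambda_kT+\frac{T^2}2\Big[v_k\sum_\ell\beta_{k\ell}(v_\ell s_\ell^0\lambda_\ell-\gamma_\ell i_\ell^0)-v_k^2\lambda_k^2\Big]+O(T^3). \tag{10}
$$

The flow is smooth, so the remainder is $O(T^3)$ in $C^2(\mathcal U)$.

Take indices modulo 3, with $\gamma_k=1$, $s_k^0=1/4$, $i_k^0=3/4$ and $v_k\in[1/4,1/2]$. Let $\beta_{kk}=8-\nu$, $\beta_{k,k-1}=\nu$ and $\beta_{k,k+1}=0$, where $0<\nu<\min(1,8(1-\kappa))$. Then (3) holds. Also $G_k(T)\to1-\nu/8>\kappa$ as $T\to0$. By (10),

$$
z_k=\tfrac32Tv_k-\tfrac34T^2v_k\big[1+(4+\tfrac\nu4)v_k-\tfrac\nu4v_{k-1}\big]+O(T^3).
$$

Choose $b_k=0$, $c_k=1$ and $a_k=\frac32T-3(1+\frac{3\nu}{128})T^2$, which is positive for small $T$. For small $T$, each $J_k$ is strictly concave in $v_k$, so every best response is an endpoint. Moreover,

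$$
J_k\big|_{v_k=1/2}-J_k\big|_{v_k=1/4}=\tfrac3{64}\nu T^2\big(v_{k-1}-\tfrac38\big)+O(T^3).
$$

At a pure NE, each region would therefore choose the endpoint opposite to that of its predecessor. This is impossible on a cycle of length three.

### C. Proof of Theorem 1

Fix $u\in\mathcal U$. On continuous functions $f:[0,T]\to\mathbb R^K$, define the positive operator

$$
(Pf)_\ell(t)=v_\ell\sum_m\beta_{\ell m}\int_0^te^{-\gamma_m(t-\tau)}s_m(\tau)f_m(\tau)\,\mathrm d\tau.
$$

It is a Volterra operator with bounded kernel, so $\|P^n\|\to0$. Set

$$
p_\ell=v_ky_\ell'\ge0,\qquad q_\ell=v_k^2z_\ell''/s_\ell=v_k^2y_\ell''-p_\ell^2,\qquad \xi=(Pp)_k.
$$

By (8),

$$
y_\ell(t)=v_\ell\sum_m\beta_{\ell m}\int_0^te^{-\gamma_m(t-\tau)}(i_m^0+z_m(\tau))\,\mathrm d\tau.
$$

Differentiating once and twice gives, with componentwise squares,

$$
p=Pp+y_ke_k,\qquad q=Pq+2\xi e_k-p^2. \tag{11}
$$

*Step 1: a lower bound on $\xi$.* We claim that

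$$
2\xi\,(\varphi_k-y_k)\ge y_k^2\quad\text{on }[0,T]. \tag{12}
$$

Fix $t$ and put $\alpha=\varphi_k(t)$, so that $y_k<\alpha$ on $[0,t]$. Let $\xi_1\le\xi$ be the term $m=k$ of $(Pp)_k$. Since $p_k=y_k+\xi$,

$$
\dot\xi_1+\gamma_k\xi_1\ge v_k\beta_{kk}s_k\,(y_k+\xi_1).
$$

On $[0,t]$, the function $\xi_0=y_k^2/(2(\alpha-y_k))$ satisfies

$$
\dot\xi_0+\gamma_k\xi_0=\Big[\frac{\dot y_k}{\alpha-y_k}+\frac{\gamma_ky_k}{2\alpha-y_k}\Big](y_k+\xi_0).
$$

By (9) and (5), at every $\tau\le t$ the bracket is at most $\vartheta\gamma_kG_k(t)\le v_k\beta_{kk}s_k(\tau,u)$. Both $\xi_0$ and $\xi_1$ vanish at 0. Hence $\xi_1\ge\xi_0$ on $[0,t]$, which proves (12).

*Step 2: a subsolution for $q$.* Let $\psi_\ell=\varphi_\ell/(1-\varphi_\ell)$ and

$$
\hat q_\ell=p_\ell^2/\psi_\ell=p_\ell^2/\varphi_\ell-p_\ell^2.
$$

Since $v\le\bar v$ and $s\le s^0$, condition (4) gives $P\psi\le\varphi$. The Cauchy–Schwarz inequality then yields

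$$
(Pp)_\ell^2\le(P\psi)_\ell(P\hat q)_\ell\le\varphi_\ell(P\hat q)_\ell.
$$

For $\ell\ne k$, this says that $(P\hat q)_\ell\ge p_\ell^2/\varphi_\ell$. For $\ell=k$, together with (12), it gives

$$
(P\hat q)_k+2\xi\ge\frac{\xi^2+2\xi\varphi_k}{\varphi_k}\ge\frac{(\xi+y_k)^2}{\varphi_k}=\frac{p_k^2}{\varphi_k}.
$$

Thus $\hat q\le P\hat q+2\xi e_k-p^2$. Subtracting this from (11) and iterating, we obtain $q-\hat q\ge P^n(q-\hat q)\to0$. So $q\ge\hat q\ge0$, and Lemma 1 completes the proof.

### D. Proof of Corollary 1

Put $\pi_\ell=\bar v_\ell(Bw)_\ell\in(0,1]$. The hypothesis on $w$ reads $s_\ell^0\pi_\ell\le(\gamma_\ell+\sigma)w_\ell$. In particular, $\sigma>-\bar\gamma$.

Let $C_k$ be the first factor in (6), and let $\mu(t)=\iota e^{\sigma^+t}/|\sigma|$. We construct $h:[0,T]\to(0,1)$ such that

$$
\dot h=\frac{h(\sigma+\bar\gamma h)}{1-h},\qquad h\ge C_k\mu. \tag{13}
$$

If $\sigma<0$, take $h=|\sigma|/\bar\gamma$.

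If $\sigma>0$, let $f(x)=x(1+\bar\gamma x/\sigma)^{-1-\sigma/\bar\gamma}$. Then

$$
\frac{f'(x)}{f(x)}=\frac{\sigma(1-x)}{x(\sigma+\bar\gamma x)},\qquad f(x)\le x,\qquad f(1)>\frac{\sigma}{e(\bar\gamma+\sigma)}.
$$

So $f$ increases on $[0,1]$. By (6), $h=f^{-1}(C_k\mu)$ is well defined on $[0,T]$, and it satisfies (13).

Take $\varphi=h\pi$. By (13),

$$
\frac{s_m^0\varphi_m}{1-\varphi_m}\le w_m\frac{(\gamma_m+\sigma)h}{1-h}\le w_m(\dot h+\gamma_mh).
$$

Integrating against $e^{-\gamma_m(t-\tau)}$ gives at most $w_mh(t)$, and (4) follows.

Next, $i(t)\le\iota e^{\sigma t}w$ by (9). Hence $\bar y_k\le\pi_k\mu$ and $\bar\lambda_k\le|\sigma|\pi_k\mu$. By (6), $\bar y_k\le1/e$, so $G_k(t)\ge G_k(0)/2$. Since $\varphi_k-\bar y_k\ge(C_k-1)\pi_k\mu>0$, the right side of (5) is at most

$$
\frac{1/2+|\sigma|/\gamma_k}{C_k-1}=\frac{G_k(0)}2 .
$$

Theorem 1 applies.

### E. Proof of Theorem 2

We use Corollary 1 to confine any loss of convexity to profiles close to $u_{\min}$, and then compute the limit of $z_k''$ there. Below, $c$ and $C$ are positive constants that do not vary along the sequences considered.

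*Step 1: preliminaries.* By Perron–Frobenius theory, $A_v$ has a simple dominant eigenvalue $r_v$, with positive eigenvectors $w_v,l_v$ normalized by $l_v^\top w_v=1$. They can be chosen smooth in $v>0$ and equal to $w,l$ at $\bar v$. Uniformly on compact sets,

$$
\|e^{A_vt}\|\le Ce^{r_vt},\qquad e^{-r_vt}e^{A_vt}\to w_vl_v^\top\quad(t\to\infty).
$$

Also $\partial r_v/\partial v_\ell=(l_v)_\ell s_\ell^0(Bw_v)_\ell>0$. Thus $v\le\bar v$ and $r_v\to r$ force $v\to\bar v$. Write $r'$ for $\partial r_v/\partial v_k$ at $\bar v$.

Apply Corollary 1 with an admissible $v$ in place of $\bar v$, and with a multiple of $w_v$. By compactness, there is $\eta_0>0$ such that, for all admissible $v$ and all nonzero $\sigma\in[r_v,|r|+1]$,

$$
|i^0|e^{\sigma^+T}\le\eta_0\sigma^2\ \Longrightarrow\ z_k''(T,v)\ge0. \tag{14}
$$

Taking $\sigma=r$ proves (i) when $r<0$.

For the other cases, let $X_j=\partial^jI/\partial v_k^j$ and $y^{(j)}=\partial^jy/\partial v_k^j$. For $j=1,2,3$, differentiation of (8) gives $X_j(0)=0$ and

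$$
\dot X_j=M(t)X_j+f_j,\qquad M(t)=\operatorname{diag}(v_\ell s_\ell(t))B-\Gamma\le A_v, \tag{15}
$$

where

$$
|f_j|\le C\Big(|X_{j-1}|+\sum|y^{(j_1)}|\cdots|y^{(j_n)}|\Big),\qquad |y^{(j)}|\le C(|X_j|+|X_{j-1}|). \tag{16}
$$

The sum runs over $n\ge2$ and positive integers with $j_1+\dots+j_n=j$.

We will also use a consequence of the Arzelà–Ascoli theorem: a pointwise convergent sequence that is bounded in $C^3[-1,0]$ converges in $C^2[-1,0]$.

*Step 2: the limiting curve for $r>0$.* Consider any sequence along which

$$
i^0\to0,\qquad v\to\bar v,\qquad (l^\top i^0)e^{r_vT}\to e^{r\tau_0}, \tag{17}
$$

with $\tau_0\in\mathbb R$. Then $T\to\infty$. By (9), $|I|+|\dot I|\le C\mu(t)$, where now $\mu(t)=|i^0|e^{r_vt}$. So the functions $\tau\mapsto I(T-\tau_0+\tau)$ have locally uniformly convergent subsequences.

By (8),

$$
I(t)=\int_0^te^{A_v(t-\theta)}\big[i^0-N_v(I(\theta))\big]\,\mathrm d\theta, \tag{18}
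$$

and $|N_v(I)|\le C|I|^2$. By dominated convergence, every limit $Q$ satisfies $0\le Q(\tau)\le Ce^{r\tau}w$ and

$$
Q(\tau)=\frac{e^{r\tau}}rw-\int_{-\infty}^\tau e^{A(\tau-\theta)}N_{\bar v}(Q(\theta))\,\mathrm d\theta .
$$

For two such solutions, $\Delta(\tau)=e^{-r\tau}|Q_1(\tau)-Q_2(\tau)|$ is bounded and satisfies $\Delta(\tau)\le C\int_{-\infty}^\tau e^{r\theta}\Delta(\theta)\,\mathrm d\theta$. Gronwall's inequality gives $\Delta=0$. Hence $Q$ is unique and, under (17),

$$
z_k(T,v)\to Z_k(\tau_0),\qquad Z_k:=s_k^0\big(1-e^{-\bar v_k(BQ)_k}\big). \tag{19}
$$

We have $\dot Q=AQ-N_{\bar v}(Q)$, so $Q$ is smooth. Also $Q=e^{r\tau}w/r+O(e^{2r\tau})$ as $\tau\to-\infty$. These two facts give $\ddot Z_k\sim rs_k^0\bar v_k(Bw)_ke^{r\tau}>0$ there. Since $Z_k$ is bounded, $\ddot Z_k$ has a first zero.

*Step 3: the second derivative for $r>0$.* Under (17), both $\mu(T)$ and $\int_0^T\mu$ are bounded. We claim that $|X_j(t)|\le CT^j\mu(t)$ on $[0,T]$ for $j\le3$.

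This holds for $j=0$. If it holds for the orders below $j$, then $|f_j|\le C(T^{j-1}\mu+T^j\mu^2)$ by (16). The transition matrix of (15) lies between 0 and $e^{A_v(t-\theta)}$. Therefore

$$
|X_j(t)|\le C\mu(t)\int_0^t\big(T^{j-1}+T^j\mu(\theta)\big)\,\mathrm d\theta\le CT^j\mu(t),
$$

as claimed.

The functions $\zeta\mapsto z_k(T,v+\zeta e_k/T)$ are thus bounded in $C^3[-1,0]$. The shifted profile satisfies (17) with $\tau_0+r'\zeta/r$ in place of $\tau_0$. By (19), these functions converge to $Z_k(\tau_0+r'\zeta/r)$. Consequently, under (17),

$$
T^{-2}z_k''(T,v)\to(r'/r)^2\,\ddot Z_k(\tau_0). \tag{20}
$$

*Step 4: proof of (ii).* Suppose that (a) fails. Then $z_k''(T,v)<0$ along a sequence with $i^0\to0$, $v$ admissible and $T\le t_0+\tau$.

With $\sigma=\max(r_v,r/2)$, (14) gives $|i^0|e^{\sigma T}\ge c$, whereas $|i^0|e^{rT}\le C$. Hence $T\to\infty$ and $(r-\sigma)T\le C$. So eventually $\sigma=r_v$, and $v\to\bar v$. Moreover $c\le(l^\top i^0)e^{r_vT}\le e^{r\tau}$. A subsequence therefore satisfies (17) with $\tau_0\le\tau<\tau_k$, which contradicts (20).

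For (b), choose $\tau_0\le\tau$ with $\ddot Z_k(\tau_0)<0$, and take

$$
T=t_0+\tau,\qquad v=\bar v-\frac{r(\tau-\tau_0)}{r'T}\,e_k.
$$

This profile is admissible for small $|i^0|$ and satisfies (17). By (20), $z_k''(T,v)<0$ for small $|i^0|$.

*Step 5: the case $r=0$.* Suppose that $z_k''(T,v)<0$ along a sequence with $v$ admissible and $\varepsilon^2:=l^\top i^0\to0$.

If $r_v<0$, (14) with $\sigma=r_v$ gives $|r_v|\le C\varepsilon$. Taking for $\sigma$ a large fixed multiple of $\varepsilon$ in (14) gives $\varepsilon T\ge c$. Along a subsequence, therefore,

$$
v\to\bar v,\qquad r_v/\varepsilon\to\delta\le0,\qquad \varepsilon T\to t_*\in(0,\infty].
$$

By (9), the functions $t\mapsto I(t/\varepsilon)/\varepsilon$ are uniformly Lipschitz. Also $e^{A_vt/\varepsilon}\to e^{\delta t}wl^\top$ boundedly for $t>0$. Passing to the limit in (18) shows that $I(t/\varepsilon)/\varepsilon\to x(t,\delta)w$ locally uniformly, where

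$$
\dot x=1+\delta x-\chi x^2,\qquad x(0)=0,\qquad \chi=\tfrac12\sum_\ell l_\ell s_\ell^0\bar v_\ell^2(Bw)_\ell^2.
$$

The same limit holds at $t=\infty$. Indeed, $N_v(I(\infty))=i^0+A_vI(\infty)$, and so

$$
l_v^\top N_v(I(\infty))=l_v^\top i^0+r_vl_v^\top I(\infty)\le C\varepsilon^2.
$$

Thus $y(\infty)$ and $I(\infty)$ are $O(\varepsilon)$. Every limit point of $I(\infty)/\varepsilon$ lies in $\ker A$, so it equals $xw$ with $x\ge0$. The last display then gives $\chi x^2=1+\delta x$. Since $I$ is monotone in time, we conclude that $I(T)/\varepsilon\to x(t_*,\delta)w$, whether or not $t_*$ is finite.

The argument also applies to $v+\varepsilon\zeta e_k$ for $\zeta\in[-1,0]$, and gives

$$
\varepsilon^{-1}z_k(T,v+\varepsilon\zeta e_k)\to s_k^0\bar v_k(Bw)_k\,x(t_*,\delta+r'\zeta). \tag{21}
$$

For all these profiles, monotonicity and the limit at $\zeta=-1$ show that $z_\ell(t)\ge c\varepsilon$ for $t\ge1/\varepsilon$ and all $\ell$. Hence

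$$
M(t)w_v=r_vw_v-\operatorname{diag}(v_\ell z_\ell(t))Bw_v
$$

is nonpositive for all $t$, and is at most $-c\varepsilon w_v$ for $t\ge1/\varepsilon$. The transition matrix of (15) thus has norm at most $Ce^{-c\varepsilon(t-\theta)}$.

Starting from $|X_0|\le C\varepsilon$, induction with (16) gives $|f_j|\le C\varepsilon^{2-j}$ and $|X_j|\le C\varepsilon^{1-j}$, uniformly in time. So the left side of (21) is bounded in $C^3[-1,0]$, and (21) holds in $C^2[-1,0]$.

It remains to check that $\partial_\delta^2x(t_*,\delta)>0$. For $t_*=\infty$, this follows from $x=(\delta+\sqrt{\delta^2+4\chi})/(2\chi)$. For finite times, $x_1=\partial_\delta x$ and $x_2=\partial_\delta^2x$ vanish at 0 and satisfy

$$
\dot x_1=x(1-2\chi x_1)+\delta x_1,\qquad \dot x_2=(\delta-2\chi x)x_2+2x_1(1-\chi x_1).
$$

Since $\delta\le0$, we have $0<x_1\le1/(2\chi)$ for $t>0$, and then $x_2>0$. Thus $\varepsilon z_k''(T,v)$ has a positive limit, a contradiction.

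### F. Proof of Theorem 3

The set of regions with $I_\ell\equiv0$ does not depend on $u$. These regions are trivially convex, and deleting them preserves $Aw\le0$. We may therefore assume $I(\infty)>0$ and $y(\infty)>0$.

*Step 1: a scalar equation.* By (8), $y=y(\infty)$ solves the final-size equation $y=F(y)$, where

$$
F_\ell(y)=v_\ell\sum_m\rho_{\ell m}\big(i_m^0+s_m^0(1-e^{-y_m})\big).
$$

It lies below every $y^*\ge0$ with $y^*\ge F(y^*)$. Indeed, $I^*_m=(i_m^0+s_m^0(1-e^{-y_m^*}))/\gamma_m$ is then a constant supersolution of (8).

Fix $v_{-k}$. For $x\ge0$, let $Y(x)$ be the increasing limit of the iteration $Y\mapsto F_{-k}(x,Y)$ started at 0, with $x$ in the $k$-th position. Put $\Phi(x)=F_k(x,Y(x))/v_k$, which does not depend on $v_k$.

By induction, $Y(y_k)\le y_{-k}$. So $y^*=(y_k,Y(y_k))$ satisfies $y^*\le y$ and $y^*\ge F(y^*)$, and hence $y^*=y$. Therefore

$$
y_k=v_k\Phi(y_k). \tag{22}
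$$

A Bernstein function is a nonnegative function on $(0,\infty)$ whose derivative is the Laplace transform of a positive measure. This class is closed under nonnegative linear combinations, composition and finite pointwise limits [11, Chapter 3]. It contains the nonnegative constants and $1-e^{-x}$, so it contains $\Phi$. By Hölder's inequality, $\Phi'$ is log-convex.

Put $\omega_\ell=\gamma_\ell w_\ell/s_\ell^0$, and scale $w$ so that $\omega_k=1$. The inequality $Aw\le0$ reads $\bar v_\ell\sum_m\rho_{\ell m}s_m^0\omega_m\le\omega_\ell$. By induction on the iterates, $Y_\ell$ is $\omega_\ell$-Lipschitz. Hence $\bar v_k\Phi'\le1$.

Let $D=\bar v_k\Phi'(y_k)$. The term $m=k$ of $\Phi$ shows that $D\ge G_k(\infty)$. It also shows that $\Phi'$ is strictly decreasing, so $D<1$. The tangent inequality for the convex function $\ln\Phi'$ at $y_k$, evaluated at $0^+$, gives

$$
-y_k\Phi''(y_k)\le\Phi'(y_k)\ln(1/D). \tag{23}
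$$

*Step 2: convexity at $T=\infty$.* Put $g=v_k\Phi'(y_k)=\vartheta D$ and $p=v_ky_k'$. Differentiating (22) gives

$$
p=\frac{y_k}{1-g},\qquad (1-g)v_k^2y_k''=2gp+v_k\Phi''(y_k)p^2.
$$

Using $v_k^2z_k''=s_k(v_k^2y_k''-p^2)$, then (23) and (9), we find

$$
\frac{(1-g)v_k^2z_k''}{s_kp}=2g+\frac{v_ky_k\Phi''(y_k)}{1-g}-y_k\ \ge\ \vartheta\big(H(D)-\bar y_k(\infty)\big). \tag{24}
$$

The function $\ln(1/G)/(1-G)$ is decreasing, so $H$ is positive and increasing to the right of any point where it is positive. Under (7), therefore, $z_k''(\infty,\cdot)>0$ on $\mathcal U$.

Finally, $Aw\le0$ implies $G_k(0)\le1$, so $\bar y_k(\infty)\le\ln(1/G_k(\infty))$. The inequality $\ln(1/G)<H(G)$ is equivalent to $\ln(1/G)/(1-G)<2G$, that is, to $G>\kappa^*$.

*Step 3: large finite horizons.* The Jacobian $M(\infty)$ of (8) at $I(\infty)$ has nonnegative off-diagonal entries, and

$$
(M(\infty)I(\infty))_\ell=s_\ell y_\ell-z_\ell-i_\ell^0<0.
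$$

So $M(\infty)$ is Hurwitz. The equilibrium persists smoothly under small changes of $v$, with a common neighborhood of uniform attraction. Hence $I(t,v)\to I(\infty,v)$ locally uniformly in $v$.

For $j=1$ and then $j=2$, the matrix in (15) converges locally uniformly to a Hurwitz matrix, and the forcing term converges locally uniformly. So $X_1$ and $X_2$ converge locally uniformly as well. By compactness, $z_k''(T,\cdot)\to z_k''(\infty,\cdot)$ uniformly on $\mathcal U$. This proves (i).

*Step 4: optimality.* Choose $G\in(0,\kappa^*)$ with $G\ge\kappa$. Take identical uncoupled regions with

$$
\bar v_k\rho_{kk}s_k^0=1,\qquad i_k^0/s_k^0=\ln(1/G)-1+G.
$$

Then (3) holds. The final-size equation gives $\bar y_k(\infty)=\ln(1/G)$ and $G_k(\infty)=G$.

At $u_{\min}$, both (23) and (24) are equalities, with $D=G$. So $z_k''(\infty,u_{\min})$ has the sign of $H(G)-\ln(1/G)$, which is negative. By Step 3, $z_k''(T,u_{\min})<0$ for all large $T$. This proves (ii).
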